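\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{con}[thm]{Condition}
\newtheorem{asmp}[thm]{Assumption}
\def\nl{{\rm Null}}
\newcommand{\KK}{K{\i}l{\i}n\c{c}-Karzan}

\title{A Short Proof of the Convex Quadratic Reformulation for the\\
Generalized Trust Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-paragraph proof of the theorem of Jiang and Li that the
generalized trust region subproblem (GTRS) has an exact convex quadratic
reformulation (CQR). The original proof rests on the S-lemma and on convex
duality. The later direct proof rests on a definite matrix pencil and on null
vectors at the two ends of its positive semidefinite interval. We take a
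multiplier outside this interval instead, and use a line on which the Lagrangian
is concave. The argument has no case distinctions and needs only elementary facts
about polynomials of degree at most two in one variable. It yields both forms of
the CQR at once, as well as the case where the interval is a single point, and it
requires neither the Slater condition nor definiteness. For completeness, we also
show how an optimal solution of the GTRS is obtained from one of the CQR.
\end{abstract}

\section{Introduction}
The subject of this paper is the generalized trust region subproblem (GTRS),
\begin{eqnarray*}
{\rm(P)}&\min&f_1(x):=\frac12x^\top Q_1x+b_1^\top x\\
&{\rm s.t.}&f_2(x):=\frac12x^\top Q_2x+b_2^\top x+c\le0,
\end{eqnarray*}
whose data are two real symmetric, possibly indefinite, matrices $Q_1,Q_2$ of
order $n$, two vectors $b_1,b_2\in\mathbb R^n$ and a scalar $c$.

Problem (P) was studied by Mor\'e \cite{more} and by Stern and Wolkowicz
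\cite{stern} as an extension of the trust region subproblem (TRS), in which the
feasible set is a ball. Several exact convex descriptions of it are known. Under
the Slater condition, the S-lemma \cite{yakubovich,polik} turns it into a
semidefinite program, and second order cone descriptions were given in
\cite{bental,jlw}. For the TRS, Flippo and Jansen \cite{flippo} found a convex
quadratic reformulation (CQR) in the original variables; see also
\cite{wangxia,honguyen}. Jiang and Li \cite[Theorem 2.9]{jl} extended the CQR to
the GTRS, using the endpoints of the interval of multipliers $\lambda\ge0$ for
which $f_1+\lambda f_2$ is convex. Their proof compares two Lagrangian duals. It
invokes the S-lemma to close one duality gap and convex duality to close the
other.

The work closest to ours is that of Wang and \KK\ \cite{wk}, who derived the
CQR, for nonconvex $f_1$ and $f_2$, from a description of the convex hull of the
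epigraph of (P); related convex hull results are in \cite{yildiran,modaresi}.
Their proof is free of duality. Assuming that some $Q_1+\lambda Q_2$ is positive
definite, it selects an endpoint of the interval according to the sign of
$f_2(x)$, and moves $x$ along a null vector of the endpoint matrix until $f_2$
vanishes, much as in the hard case of the TRS \cite{ms}. A separate perturbation
argument then removes the definiteness assumption. Wang, Lu and \KK\
\cite[equation (2) and Appendix C]{wlk} wrote the two forms of the CQR as one
inf--sup identity and gave a short self-contained proof of it, assuming the
Slater condition and definiteness.

Our contribution is a simpler proof. We borrow the inf--sup formulation from
\cite{wlk}, and the idea of placing $x$ between two zeros of $f_2$ from
\cite{wk}. What we change is the choice of the multiplier. If the CQR had a gap,
the gap would leave room to move the multiplier \emph{out of} the interval. The
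Lagrangian then has a direction of negative curvature, by the very definition of
the interval, and every such direction leads to two zeros of $f_2$. Nothing has
to be known about the matrices at the endpoints or in the interior of the
interval. We have not seen this argument in the literature.

Section 2.1 contains the theorem and its whole proof. Section 2.2 deals with
optimal solutions and compares our proof with the earlier ones. Section 3 offers
some closing comments.

\textbf{Notations} The optimal value $v(\cdot)$ of a problem is understood as an
infimum in $[-\infty,+\infty]$. We write $\mathbb R_+=[0,\infty)$, and
$A\succeq0$ ($A\succ0$) when $A$ is positive semidefinite (definite). Statement
numbers in \cite{jl,wk,wlk} refer to the arXiv versions.

\section{Convex quadratic reformulation}
Define the Lagrangian of (P) and the set of multipliers that make it convex by
$$L_\lambda(x):=f_1(x)+\lambda f_2(x),\qquad
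I_{PSD}:=\{\lambda\ge0:~Q_1+\lambda Q_2\succeq0\}.$$
The main theorem needs only one assumption.
\begin{asmp}\label{nonempty}
$I_{PSD}\ne\emptyset$.
\end{asmp}
Being a closed convex subset of $\mathbb R_+$, the set $I_{PSD}$ then has one of
three shapes, which we list as in \cite{jl}.
\begin{con}\label{con1}
$I_{PSD}=[\lambda_1,\lambda_2]$, where $\lambda_1<\lambda_2$.
\end{con}
\begin{con}\label{con2}
$I_{PSD}=[\lambda_3,\infty)$.
\end{con}
\begin{con}\label{con3}
$I_{PSD}=\{\lambda_4\}$.
\end{con}
With $h_i:=L_{\lambda_i}$, the CQRs associated with these conditions are,
respectively,
\begin{eqnarray*}
{\rm(P_1)}&&\min_{x,t}\{t:~h_1(x)\le t,~h_2(x)\le t\},\\
{\rm(P_2)}&&\min_{x,t}\{t:~h_3(x)\le t,~f_2(x)\le0\}
=\min_x\{h_3(x):~f_2(x)\le0\},\\
{\rm(P_3)}&&\min_x h_4(x).
\end{eqnarray*}
These are convex problems: each $h_i$ is convex, and under Condition \ref{con2}
so is $f_2$, since
$Q_2=\lim_{\lambda\to\infty}(Q_1+\lambda Q_2)/\lambda\succeq0$. All three are the
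problem
$${\rm(M)}\qquad\min_x~H(x):=\sup_{\lambda\in I_{PSD}}L_\lambda(x).$$
Indeed, $L_\lambda(x)$ is affine in $\lambda$ with slope $f_2(x)$. So
$H=\max\{h_1,h_2\}$ under Condition \ref{con1}; $H$ equals $h_3$ where $f_2\le0$
and $+\infty$ elsewhere under Condition \ref{con2}; and $H=h_4$ under Condition
\ref{con3}. Relaxations of this kind, which keep all convex aggregations, go back
to Fujie and Kojima \cite{fujie}.

\subsection{Exactness of the reformulation for GTRS}
Under Conditions \ref{con1} and \ref{con2}, the next result is the equivalence
proved in \cite[Theorem 2.9]{jl}. That paper also assumes the Slater condition and
Assumption \ref{comnull} below, neither of which is used here.

\begin{thm}\label{mainthm}
Under Assumption \ref{nonempty}, $v({\rm P})=v({\rm M})$. That is, problem
$\rm(P)$ has the same optimal value as $\rm(P_1)$ under Condition \ref{con1}, as
$\rm(P_2)$ under Condition \ref{con2}, and as $\rm(P_3)$ under Condition
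\ref{con3}.
\end{thm}
\begin{proof}
Since $\sup_{\lambda\ge0}L_\lambda(x)$ is $f_1(x)$ for feasible $x$ and $+\infty$
otherwise, we have $v({\rm P})=\inf_x\sup_{\lambda\ge0}L_\lambda(x)\ge v({\rm M})$.
Suppose that $H(x)<v({\rm P})$ for some $x$, and fix $\mu\in I_{PSD}$. The affine
function $\lambda\mapsto L_\lambda(x)$ is at most $H(x)$ at $\mu$, and its
supremum over $\mathbb R_+$ is at least $v({\rm P})$. Hence some $\lambda\ge0$
satisfies
\begin{equation}\label{gap}
L_\mu(x)\le H(x)<L_\lambda(x)<v({\rm P}).
\end{equation}
By the definition of $H$, $\lambda\notin I_{PSD}$, so
$d^\top(Q_1+\lambda Q_2)d<0$ for some $d$. On the line $x+\mathbb Rd$, the
function $L_\lambda$ is strictly concave and $L_\mu$ is convex. Thus
$L_\lambda-L_\mu=(\lambda-\mu)f_2$ is a strictly concave quadratic on this line.
It is positive at $x$, so it has zeros $y$ and $z$ on opposite sides of $x$. Then
$f_2(y)=f_2(z)=0$, and concavity gives
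$$L_\lambda(x)\ge\min\{L_\lambda(y),L_\lambda(z)\}
=\min\{f_1(y),f_1(z)\}\ge v({\rm P}),$$
contradicting (\ref{gap}).
\end{proof}

\begin{rem}
The points $y$ and $z$ satisfy the constraint with equality. So the same proof
gives $v({\rm P})=v({\rm M})$ for the constraint $f_2(x)=0$, once the multipliers,
including those in $I_{PSD}$, range over $\mathbb R$.
\end{rem}

\begin{rem}\label{infdim}
The proof uses no topology on the space of variables. It is valid in any real
vector space, with quadratic forms in place of $Q_1,Q_2$, where the endpoints need
not have null vectors at all. For example, take
$f_1(x)=-\sum_{k\ge1}(1-1/k)x_k^2$ and $f_2(x)=\sum_{k\ge1}x_k^2-1$ on $\ell^2$.
Then $I_{PSD}=[1,\infty)$, and the endpoint form $\sum_kx_k^2/k$ vanishes only at
the origin.
\end{rem}

\subsection{Attainment and recovery of optimal solutions}
Since $H\le f_1$ on the feasible set, Theorem \ref{mainthm} shows that every
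optimal solution of (P) solves (M). We now pass in the opposite direction, so that
the equivalence covers solutions as well as values. The recovery rule is known
(see \cite[Theorem 2.13]{jl} and \cite[Remark 4]{wk}), and Theorem \ref{mainthm}
does not depend on it.

Condition \ref{con3} has to be left out. For $\min\{x_1^2:1-x_1x_2\le0\}$ we have
$I_{PSD}=\{0\}$, and the optimal value $0$ is attained in (M) but not in (P). We
also adopt the following standing assumption of \cite{jl}.
\begin{asmp}\label{comnull}
$\nl(Q_1)\cap\nl(Q_2)=\{0\}$.
\end{asmp}

\begin{lem}\label{definite}
Under Assumption \ref{comnull}, $Q_1+\mu Q_2\succ0$ for every interior point $\mu$
of $I_{PSD}$.
\end{lem}
\begin{proof}
Let $d^\top(Q_1+\mu Q_2)d=0$. The affine function
$\lambda\mapsto d^\top(Q_1+\lambda Q_2)d$ is nonnegative on $I_{PSD}$ and vanishes
at an interior point, so it vanishes identically. By semidefiniteness,
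$(Q_1+\lambda Q_2)d=0$ for all $\lambda\in I_{PSD}$. Hence $Q_1d=Q_2d=0$, and
$d=0$.
\end{proof}

\begin{thm}\label{recover}
Let $\rm(P)$ be feasible, and let Assumption \ref{comnull} and one of Conditions
\ref{con1} and \ref{con2} hold. Then $\rm(M)$ has an optimal solution. Given any
such solution $x^*$, let $\lambda$ be the right endpoint of $I_{PSD}$ if
$f_2(x^*)>0$, and the left endpoint otherwise.
\begin{enumerate}
\item If $\lambda f_2(x^*)=0$, then $x^*$ solves $\rm(P)$.
\item If $\lambda f_2(x^*)\ne0$, then $Q_1+\lambda Q_2$ is singular. For each
nonzero $d\in\nl(Q_1+\lambda Q_2)$, the function $f_2$ has two zeros on the line
$x^*+\mathbb Rd$, and both solve $\rm(P)$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix an interior point $\mu$ of $I_{PSD}$. The function $H$ is lower
semicontinuous, finite at feasible points, and bounded below by $L_\mu$, which is
coercive by Lemma \ref{definite}. So $H$ attains a finite minimum. As $H(x^*)$ is
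finite, $f_2(x^*)>0$ can occur only under Condition \ref{con1}, and then
$\lambda=\lambda_2>0$. Thus $\lambda$ is well defined, and
$L_\lambda(x^*)=H(x^*)=v({\rm P})$ by Theorem \ref{mainthm}.
\begin{enumerate}
\item By what was just said, $x^*$ is feasible, and
$f_1(x^*)=L_\lambda(x^*)=v({\rm P})$.
\item Here $\lambda>0$. If $Q_1+\lambda Q_2$ were positive definite, $I_{PSD}$
would contain a neighbourhood of its endpoint $\lambda$; so this matrix is
singular. On the line $x^*+\mathbb Rd$, the function $L_\lambda$ is affine and
$L_\mu$ is strictly convex. Hence $L_\lambda-L_\mu=(\lambda-\mu)f_2$ is a strictly
concave quadratic there. It is positive at $x^*$ by the choice of $\lambda$, so it
has zeros $y$ and $z$ on opposite sides of $x^*$. Now $v({\rm P})=L_\lambda(x^*)$
is a convex combination, with positive weights, of $L_\lambda(y)=f_1(y)$ and
$L_\lambda(z)=f_1(z)$. Both numbers are at least $v({\rm P})$, so both equal
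$v({\rm P})$.\qedhere
\end{enumerate}
\end{proof}

A variant of the example in \cite[Section 2.2]{jl} shows that the second step can
be necessary even when $x^*$ is feasible. For
$$\min\{3x_1^2-\tfrac12x_2^2:~-x_1^2+\tfrac12x_2^2-1\le0\},$$
we have $I_{PSD}=[1,3]$ and $H(x)=\max\{2x_1^2-1,~x_2^2-3\}$. The origin minimizes
$H$, with value $-1$, and is feasible, but $f_1(0)=0$. Item 2, with $\lambda=1$
and $d=(0,1)^\top$, gives the optimal solutions $(0,\pm\sqrt2)^\top$. In
particular, item 1 of \cite[Theorem 2.13]{jl}, as stated in the arXiv version,
needs the additional hypothesis $\lambda_1f_2(x^*)=0$.

We close this section by comparing the proof of Theorem \ref{mainthm} with the
null vector proof in \cite[Sections 2.1 and 2.2]{wk}. That proof also describes a
convex hull, which we do not attempt. Even when it is cut down to the equality of
optimal values, however, it involves the following steps.
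\begin{enumerate}
\item A positive definite member of the pencil is needed, to make $f_2$ curve in
the right way along a null vector. In the setting of \cite{jl} this takes Lemma
\ref{definite}.
\item The endpoint matrices have to be shown to be singular. A left endpoint at
$0$ need not be singular and a right endpoint need not exist, so these situations
must be excluded or treated separately.
\item The argument splits into three cases according to the sign of $f_2(x)$.
\item If the pencil has no definite member, $Q_1$ is perturbed and a limit is
taken.
\end{enumerate}
None of these steps occurs in the proof of Theorem \ref{mainthm}. The choice
(\ref{gap}) puts $\lambda$ on the correct side of the interval automatically, and
the strict curvature comes from $\lambda\notin I_{PSD}$. As we recall it, the proof
in \cite[Appendix C]{wlk} is a condensed form of the null vector argument, though
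we have not rechecked its text. In any case, it is given only for definite
pencils.

\section{Concluding remarks}
We have proved the exactness of the CQR of Jiang and Li under the sole assumption
that some Lagrangian $L_\mu$ with $\mu\ge0$ is convex. The reason is that a
nonconvex Lagrangian can exceed a convex one only at points where it is already at
least $v({\rm P})$. Dropping the nonconvex Lagrangians from
$\inf_x\sup_{\lambda\ge0}L_\lambda(x)$ therefore does not change its value.
Definiteness and null vectors enter only when an optimal solution is to be
produced. The algorithms of \cite{jl} for solving the CQR, and their convergence
analysis, are outside the scope of this paper.

\end{document}
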